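# Local Causal Discovery with Optimally Elicited Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data and background knowledge often leave it open whether a target variable causes another variable. Existing local methods recognize these cases, but do not say which further knowledge would settle them. If $N$ parent sets of the target remain possible, any procedure needs $\log_2N$ yes/no questions to determine its descendants. In this paper, we give a local, randomized polynomial-time algorithm that asks $O(\log N)$ questions, for every equivalence class and all direct and non-ancestral background knowledge. Its core is an algorithm that finds an unknown ideal of an arbitrary partial order with the optimal number of queries, up to a constant factor. Linial and Saks proved in 1985 that such a search exists, but to our knowledge it could be carried out efficiently only for special orders. We also tolerate wrong answers at optimal cost, and give complexity barriers to two natural strengthenings of our result.

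## 1 Introduction

Many uses of a causal model concern a single variable. A counterfactually fair predictor can be built from the non-descendants of a sensitive attribute (Kusner et al., 2017), and the effects of a treatment can be computed by adjusting for its parents. In both cases we need the causal relations of one target $X$.

Data identify the causal directed acyclic graph (DAG) only up to Markov equivalence. Direct and non-ancestral background knowledge restricts the class to one represented by a maximally partially directed acyclic graph (MPDAG). Zheng, Liu and He (2024) learn this graph locally and sort the other variables into three groups:

- *definite descendants*, which $X$ causes in every remaining DAG;
- *definite non-descendants*, which $X$ causes in none of them;
- *possible descendants*, for which the remaining DAGs disagree.

More independence tests cannot resolve the third group. We must consult an expert or run experiments, and both are expensive. What should we ask?

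The answer depends on what is already known. Suppose that $X,A_1,\dots,A_7$ are pairwise adjacent. Without background knowledge, all $128$ subsets of the $A_i$ are possible parent sets of $X$, and seven questions are needed. If $A_1\to\dots\to A_7$ is known, every $A_i$ is still a possible descendant of $X$. However, only eight parent sets remain, and three questions suffice.

In general, $N$ remaining parent sets require $\log_2N$ questions. The natural way to approach this bound is to count the parent sets behind each answer and ask a balanced question. This counting problem contains that of counting the ideals of a partial order. The latter is #P-complete, and approximating it is equivalent to approximately counting independent sets in bipartite graphs (#BIS).

We show that the bound can be reached, up to a constant factor, without solving the counting problem. We assume faithfulness, correct independence tests, and no latent confounding or selection bias.

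Sections 2 and 3 review earlier work and state the problem. Section 4 treats partial orders, and Section 5 treats MPDAGs. Section 6 gives an application to experimental design. The proofs are in the appendix.

Our contributions are the following.

- We give a polynomial-time algorithm for the Linial–Saks search problem that is optimal up to a constant factor on every partial order (Theorem 1).
- We give a local polynomial-time algorithm that determines the descendants of a target in any MPDAG with at most $8\log_2N+5$ questions (Theorem 2). The leading constant tends to one when undirected cliques are small compared with $\log N$.
- We tolerate $e$ wrong answers with $O(\log N+e)$ questions, which is again optimal (Theorem 3).
- We show that constant-factor optimality is NP-hard if only pairwise questions are allowed, and that a logarithmic additive overhead is #BIS-hard (Theorems 4 and 5).

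## 2 Related Works and Methods

**Local causal identification.** Fang and He (2020) characterized the possible parent sets of a node in an MPDAG. Zuo et al. (2022) characterized its definite descendants. Fang et al. (2022) gave local criteria without background knowledge, and Zheng et al. (2024) extended them to MPDAGs. Schubert et al. (2026) use background knowledge to speed up discovery. All these works take the knowledge as given.

**Acquiring background knowledge.** Da Silva et al. (2023) and Bonilla et al. (2026) use a distribution over graphs to select questions for an expert. We know of no guarantee comparing the number of these questions with the optimum. Choo et al. (2022) give competitive guarantees in a different model, where one intervention orients all edges at a node. Konobeev et al. (2023) search for the parents of an outcome by random interventions.

**Searching partial orders.** Let $i(P)$ be the number of ideals of a partial order $P$. Linial and Saks (1985a,b) showed that some element lies in between about $17\%$ and $83\%$ of the ideals. Hence $O(\log i(P))$ membership queries identify an unknown ideal. Their proof does not find such an element efficiently.

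Efficient methods are known for trees, series-parallel orders and interval orders (Faigle et al., 1986), and for two-dimensional orders (Steiner, 1987). Dubhashi et al. (1993) related the generation of balanced elements to approximate counting. The hardness of counting ideals is due to Provan and Ball (1983) and Dyer et al. (2004).

For a general order with $n$ elements and width $w$, the best polynomial-time guarantee we know is $O(w\log(2n/w))$; see, for example, Tao (2018). It can exceed the optimum by a factor of order $\log n$. The corresponding gap for sorting under partial information was closed by Kahn and Kim (1995).

**Random weights.** Barvinok and Samorodnitsky (2007) estimated the logarithm of the size of a set family by its maximum weight under random weights. Hazan and Jaakkola (2012) used Gumbel weights to bound partition functions, and Hazan et al. (2013) turned these bounds into a sequential sampler. Our Lemmas 3 and 4 are discrete versions of their inequalities. Searching one coordinate at a time, with exact counts as weights, goes back to Fredman (1976). Our new step is to combine these ideas along a minimum chain partition, where the accumulated loss is at most a constant multiple of the lower bound itself.

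## 3 Preliminaries

### 3.1 Basic concepts

Logarithms are to base two. An MPDAG $\mathcal G^*$ is obtained from the completed partially directed graph (CPDAG) of a DAG by adding consistent edge orientations and closing under the rules of Meek (1995). It represents the set $[\mathcal G^*]$ of equivalent DAGs with these orientations. Non-ancestral knowledge can also be expressed in this way (Fang and He, 2020).

We write $pa(X,\mathcal G^*)$ for the parents of $X$. Its *siblings* $sib(X,\mathcal G^*)$ are the nodes joined to it by undirected edges. A *clique* is a possibly empty set of pairwise adjacent nodes. The skeleton on the siblings is chordal, because they lie in one chain component of the CPDAG (Andersson et al., 1997).

An *ideal* of a finite partial order $(P,\prec)$ is a set $I$ such that $U\prec V$ and $V\in I$ imply $U\in I$. The *width* $w$ is the largest size of an antichain. Distinct subsets of an antichain generate distinct ideals, so

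$$w\le\log i(P).\tag{1}$$

### 3.2 Problem formulation and existing results

Call $\mathbf Q\subseteq sib(X,\mathcal G^*)$ *valid* if $pa(X,\mathcal G^*)\cup\mathbf Q$ is the parent set of $X$ in some DAG of $[\mathcal G^*]$. Let $\mathcal Q$ be the family of valid sets, and let $\mathbf Q^*$ be the valid set of the true DAG.

**Lemma 1** (Fang and He, 2020, Theorem 1). *A set $\mathbf Q$ of siblings is valid if and only if it is a clique and $\mathcal G^*$ has no edge $U\to V$ with $V\in\mathbf Q$ and $U\in sib(X,\mathcal G^*)\setminus\mathbf Q$.*

**Lemma 2** (Zheng et al., 2024, appendix). *Every maximal clique of the subgraph induced by the siblings of $X$ is valid.*

Finding $\mathbf Q^*$ is equivalent to finding the descendants of $X$. In one direction, $\mathbf Q^*$ consists of the siblings that are not descendants. In the other, the Markov property and faithfulness show that for every non-parent $Y\ne X$,

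$$X\text{ causes }Y\iff X\not\perp Y\mid pa(X,\mathcal G^*)\cup\mathbf Q^*.\tag{2}$$

A strategy that always finds the descendants must therefore have at least $|\mathcal Q|$ different answer sequences. It needs at least

$$L=\log|\mathcal Q|$$

questions in the worst case, and also on average over a uniformly chosen valid set. This holds for arbitrary yes/no questions about any part of the DAG, with unlimited computation.

Our algorithms use simple questions. A *group question* asks whether some variable in a set $\mathbf S$ of siblings is a direct cause of $X$. It is *pairwise* if $|\mathbf S|=1$. A sibling causes $X$ exactly when it is a parent, so a group question can also be answered by randomizing $\mathbf S$ and checking whether $X$ responds.

**Definition 1.** An *efficient strategy with bound $q$* takes $\delta\in(0,1)$, draws its random bits at the start, and runs in time polynomial in the input size and $\log(1/\delta)$. It always returns the true set. With probability at least $1-\delta$, its bits are such that it asks at most $q$ questions whatever the true set is.

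Our bounds use the function

$$f(L,w)=L+5w+2w\log(1+L/w),\qquad 1\le w\le L.$$

It satisfies $f(L,w)\le8L$, and $f(L,w)=(1+o(1))L$ when $w=o(L)$.

## 4 Searching a partial order in polynomial time

Suppose first that the siblings form a clique. Their directed edges then form a partial order, and by Lemma 1 the valid sets are its ideals. A pairwise question tests membership in the unknown ideal. Every partial order arises in this way (Lemma 6 in the appendix).

### 4.1 A potential from random weights

Let $P$ have $n\ge1$ elements and width $w$. Let $\mathcal F$ be the family of all its ideals. For use in Section 5, we also allow $\mathcal F$ to be the family of ideals that meet a given nonempty subset of $P$.

Partition $P$ into chains $C_1,\dots,C_w$. An ideal $I$ is determined by its coordinates $x_j(I)=|I\cap C_j|$. We have $x_j(I)\ge a$ exactly when the $a$-th element of $C_j$ belongs to $I$, so one question compares a coordinate with a threshold.

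A *prefix* is a sequence $p=(x_1(I),\dots,x_k(I))$ with $I\in\mathcal F$ and $0\le k\le w$. For $k<w$, let $A(p)$ be the set of values $a$ such that the extended sequence $pa$ is a prefix.

For each $j$ and each $a\in\{0,\dots,|C_j|\}$, draw an independent weight $\xi_j(a)$ with

$$\Pr(\xi_j(a)=t)=2^{-t-1},\qquad t=0,1,2,\dots$$

For a prefix $p$ of length $k$, define

$$M(p)=\max_{I\in\mathcal F\text{ extending }p}\ \sum_{j>k}\xi_j(x_j(I)),\qquad \Phi(p)=\mathbb E\,M(p).$$

We use $2^{\Phi(p)}$ in place of the number of ideals extending $p$. The two can differ by an exponential factor, but only three properties of $\Phi$ are needed. The first says that the possible answers share the potential almost as they would share a count.

**Lemma 3.** *Every prefix $p$ of length less than $w$ satisfies*
$$\log\sum_{a\in A(p)}2^{\Phi(pa)}\le\Phi(p)+\tfrac12.$$

The second bounds the initial potential.

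**Lemma 4.** *For every $\varepsilon>0$,*
$$\Phi(\varnothing)\le(1+\varepsilon)\big(\log|\mathcal F|+w\log(1+1/\varepsilon)\big).$$

The third holds because $M(p)$ can be computed by minimum cuts.

**Lemma 5.** *From one random string of polynomial length, we can compute an integer $\hat\Phi(p)$ for any given prefix $p$, in time polynomial in $n$ and $\log(1/\delta)$. With probability at least $1-\delta$, all prefixes satisfy $|\hat\Phi(p)-\Phi(p)|\le\frac34$. The sets $A(p)$ are also computable in polynomial time.*

### 4.2 The search algorithm

By *weighted binary search* we mean the method of Gilbert and Moore (1959). Given positive probabilities $\pi_a$ on a finite set of integers, it finds an unknown value $a$ with fewer than $\log(1/\pi_a)+2$ threshold questions. Its search tree can be built in polynomial time.

> **Algorithm 1: Find an unknown ideal.**
>
> **Input:** a partial order $P$ and a family $\mathcal F$ containing the unknown ideal $I$.
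> **Output:** $I$.
>
> 1. Partition $P$ into $w$ chains, and set $p=\varnothing$.
> 2. For $j=1,\dots,w$:
>    - compute $\hat\Phi(pa)$ for every $a\in A(p)$;
>    - find $x_j(I)$ by weighted binary search with $\pi_a\propto2^{\hat\Phi(pa)}$;
>    - append $x_j(I)$ to $p$.
> 3. Return the ideal with coordinates $p$.

**Theorem 1.** *For every nonempty partial order $P$ of width $w$, Algorithm 1 is an efficient strategy for finding an unknown ideal by membership questions, with bound*
$$f(\log i(P),w)\le8\log i(P).$$

Each chain costs the decrease in $\Phi$ plus at most four questions. The decreases telescope, and (1) pays for the additional $4w$ questions.

**Example 1.** Let the siblings form a clique with $h$ known tiers of $w$ variables each. Then $i(P)=h(2^w-1)+1$. Separate binary searches in the $w$ chains take about $w\log h$ questions, whereas Theorem 1 gives $O(w+\log h)$. For $h=2^w$, these are of order $\log^2n$ and $\log n$.

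## 5 Local elicitation of causal relations in an MPDAG

### 5.1 Elicitation with the optimal number of questions

Now let the siblings be arbitrary, and assume that there is at least one. By chordality, their maximal cliques can be ordered as $\mathbf K_1,\dots,\mathbf K_m$ so that, for each $j>1$, the intersection of $\mathbf K_j$ with the union of the earlier cliques lies in one earlier clique. Put

$$\mathbf R_j=\mathbf K_j\setminus(\mathbf K_1\cup\dots\cup\mathbf K_{j-1}).$$

For a valid set $\mathbf Q$, let $j(\mathbf Q)$ be the first index with $\mathbf Q\subseteq\mathbf K_j$. Let $\mathcal Q_j$ be the family of valid sets with index $j$. We show in the appendix that each $\mathcal Q_j$ is a family of the kind considered in Section 4, and that for $l\ge2$,

$$j(\mathbf Q)\ge l\iff\mathbf Q\cap(\mathbf R_l\cup\dots\cup\mathbf R_m)\ne\varnothing.\tag{3}$$

Thus one group question compares the index with a threshold. Write $\Phi_j$ for the initial potential of $\mathcal Q_j$, and $\hat\Phi_j$ for its estimate.

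> **Algorithm 2: Determine the parents and descendants of a target.**
>
> **Input:** $pa(X,\mathcal G^*)$, the subgraph induced by $sib(X,\mathcal G^*)$, and observational data.
> **Output:** the parents and descendants of $X$ in the true DAG.
>
> 1. Compute $\mathbf K_1,\dots,\mathbf K_m$ and $\hat\Phi_1,\dots,\hat\Phi_m$.
> 2. Find $j=j(\mathbf Q^*)$ by weighted binary search, using (3) and
> $$\pi_j=\frac1{2m}+\frac{2^{\hat\Phi_j}}{2\sum_l2^{\hat\Phi_l}}.$$
> 3. Find $\mathbf Q^*$ by Algorithm 1 on $\mathbf K_j$ and $\mathcal Q_j$.
> 4. Return $pa(X,\mathcal G^*)\cup\mathbf Q^*$ and the descendants given by (2).

The graphical input is supplied by Algorithms 1 and 2 of Zheng et al. (2024), so the whole MPDAG need not be learned. The following is our main result.

**Theorem 2.** *Let $X$ have at least one sibling in an MPDAG $\mathcal G^*$. Let $L=\log|\mathcal Q|$, and let $w$ be the largest number of siblings that are pairwise joined by undirected edges. Algorithm 2 is an efficient strategy with bound*
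$$f(L,w)+5\le8L+5.$$
*At most $\log m+3$ of its questions are not pairwise, and all are pairwise if $m=1$. Every strategy that determines the descendants of $X$ needs at least $L$ yes/no questions in the worst case.*

The upper and lower bounds refer to the same graph, target and background knowledge. The algorithm therefore obtains, up to a constant factor, all the savings that the existing knowledge makes possible.

### 5.2 Elicitation with wrong answers

To check answers, we add the reverse question: is $X$ a direct cause of some variable in $\mathbf S$? This asks about a direct causal clause, the form in which Zheng et al. (2024) express ancestral knowledge. The backtracking method of Feige et al. (1994) then gives the following result.

**Theorem 3.** *In the setting of Theorem 2, suppose that at most $e$ answers are wrong, where $e$ is known. Then $\mathbf Q^*$ can be found with the guarantees of Definition 1, bound $4(8L+3e+6)$, and time also polynomial in $e$. Every strategy needs at least $(L+e)/2$ questions.*

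### 5.3 Limits of efficient elicitation

Group questions cannot be removed from Theorem 2. If $X$ has $n$ pairwise nonadjacent siblings, then $L=\log(n+1)$, but confirming $\mathbf Q^*=\varnothing$ takes $n$ pairwise questions.

We could instead try to match $\mathrm{OPT}$, the least worst-case number of questions of any deterministic pairwise strategy. This is possible up to a factor logarithmic in the number of cliques, but not up to a constant.

**Theorem 4.** *There is an efficient pairwise strategy with bound $9(1+\log m)\,\mathrm{OPT}$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $c$ for which an efficient pairwise strategy has bound $c\cdot\mathrm{OPT}$ on all MPDAGs.*

A very small additive overhead would in turn solve the counting problem that our algorithm avoids.

**Theorem 5.** *Allow any yes/no questions whose answers are computable from $\mathbf Q^*$ in polynomial time. Suppose that an efficient strategy has bound $L+c\log n$ on all MPDAGs, where $c$ is constant and $n$ is the number of siblings. Then #BIS has a fully polynomial randomized approximation scheme.*

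## 6 Application

Theorem 1 also applies when the skeleton around the target is unknown. Suppose that a causal DAG on a set $\mathbf V$ is known, such as an established regulatory network. Let $X$ be a new outcome that causes nothing in $\mathbf V$ and whose parents are unknown. Each experiment perturbs one variable and reveals only whether it is a cause of $X$.

The causes of $X$ form an ideal of the ancestral order on $\mathbf V$, and every ideal is possible. Let $N$ be the number of these ideals. Algorithm 1 finds all causes of $X$ and, with probability at least $1-\delta$, uses at most $8\log N$ experiments. Any design that obtains one bit per experiment needs $\log N$, even if it perturbs many variables at once. This holds for every network, with no sparsity or chordality assumption.

## 7 Discussion

In this paper, we showed how to acquire the knowledge that determines a target's descendants, in polynomial time and with an optimal number of questions up to a constant factor. The main step replaces an intractable count by an expected maximum, whose error is harmless for searching.

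Our results are theoretical, and we have not optimized the running time. Three questions remain open. First, we do not know a deterministic polynomial-time algorithm with the same bound. Second, prior ancestral knowledge can exclude valid sets in ways that an MPDAG does not record. Algorithm 2 is then still correct, but its bound refers to the MPDAG and need not be optimal for the smaller family. Third, running the algorithm separately for many targets need not be optimal for them jointly.

## Appendix A: Proofs

### A.1 Existing results and lemmas

We use four standard facts.

- **(F1)** A partial order of width $w$ can be partitioned into $w$ chains in polynomial time (Dilworth's theorem; Fulkerson, 1956).
- **(F2)** Given integer weights on the elements of a partial order, an ideal of maximum weight can be found by a minimum cut (Picard, 1976).
- **(F3)** In a chordal graph, the maximal cliques can be found and ordered as in Section 5.1 in polynomial time. They can also be arranged in a tree in which the cliques containing any given node form a subtree. If we repeatedly visit an unvisited node with the most visited neighbours, then the earlier neighbours of each node form a clique, however ties are broken (Blair and Peyton, 1993).
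- **(F4)** For every $g$ there is a constant $b$ such that minimum hitting set is NP-hard to approximate within a factor $g$, even when each set has at most $b$ elements and each element lies in at most $b$ sets. This is the reduction of Feige (1998) with constant parameters; see Trevisan (2001).

Fact (F4) and the next lemma are needed only for the hardness results. Write $N[V]$ for $V$ together with its neighbours.

**Lemma 6.** *Let $H$ be a chordal graph, and let $\prec$ be a strict partial order on its nodes such that $U\prec V$ implies $N[V]\subseteq N[U]$. Add a node $X$ adjacent to all others. Take this undirected graph as the CPDAG, with knowledge $U\to V$ whenever $U\prec V$. Then the knowledge is consistent, every node of $H$ is a sibling of $X$, and the valid sets are the cliques of $H$ that are ideals.*

*Proof.* The enlarged graph is chordal, so it represents its acyclic orientations without v-structures. In any such orientation that respects $\prec$, the parents of $X$ form a clique and an ideal.

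Conversely, let $\mathbf Q$ be a clique and an ideal. Visit $\mathbf Q$ in an order extending $\prec$, and then visit $X$. Each of these nodes is adjacent to all earlier ones, so this obeys the rule in (F3). Continue with that rule, always choosing a $\prec$-minimal node among the tied ones.

If $U\prec V$ are both unvisited, then every visited neighbour of $V$ is a neighbour of $U$. So $V$ is not chosen before $U$. Orienting edges along the visiting order therefore respects $\prec$, creates no v-structure, and gives $X$ the parent set $\mathbf Q$.

Both $\varnothing$ and $\{U:U\preceq V\}$ are cliques and ideals. Hence each edge $X-V$ takes both directions. ∎

Taking $H$ complete realizes every partial order.

### A.2 Proof for Lemma 3

For a weight $\xi$ and real $s\ge0$, we have $\Pr(\xi>s)=2^{-\lfloor s\rfloor-1}\ge2^{-s-1}$. Therefore

$$\Pr(\xi\le s)\le\exp(-2^{-s-1}).$$

This also holds for $s<0$, where the left side is zero.

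Let $p$ have length $k-1$. Put $u_a=\Phi(pa)$ and $Z=\sum_{a\in A(p)}2^{u_a}$. By independence,

$$\Pr\Big(\max_a\,(\xi_k(a)+u_a)\le s\Big)\le\exp(-Z2^{-s-1}).$$

The right side is the distribution function of $\log Z-1-\log E$, where $E$ is exponential with mean one. We have $\mathbb E[-\log E]=\gamma/\ln2>\frac12$, where $\gamma$ is Euler's constant. Thus

$$\mathbb E\max_a\,(\xi_k(a)+u_a)\ge\log Z-\tfrac12.\tag{4}$$

Now $M(p)=\max_a(\xi_k(a)+M(pa))$, and the variables $M(pa)$ depend only on the weights of chains after $C_k$. Conditioning on the weights of $C_k$, and using convexity of the maximum, gives

$$\Phi(p)\ge\mathbb E\max_a\,(\xi_k(a)+u_a).$$

Together with (4), this proves the lemma. ∎

### A.3 Proof for Lemma 4

Let $\theta=1/(1+\varepsilon)$. Since $2^\theta\le1+\theta$,

$$\mathbb E\,2^{\theta\xi}=\frac1{2-2^\theta}\le\frac1{1-\theta}=1+\frac1\varepsilon.$$

The weight of a fixed ideal is a sum of $w$ independent weights. By Jensen's inequality,

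$$2^{\theta\Phi(\varnothing)}\le\mathbb E\,2^{\theta M(\varnothing)}\le\sum_{I\in\mathcal F}\prod_{j=1}^w\mathbb E\,2^{\theta\xi_j(x_j(I))}\le|\mathcal F|\,(1+1/\varepsilon)^w.$$

Take logarithms and divide by $\theta$. ∎

### A.4 Proof for Lemma 5

Fix the weights and a prefix $p$ of length $k$. For $j>k$, give the $a$-th element of $C_j$ the weight $\xi_j(a)-\xi_j(a-1)$. Give all other elements weight zero. The total weight of an ideal then differs from the sum defining $M(p)$ by the constant $\sum_{j>k}\xi_j(0)$.

The prefix requires certain elements and forbids others. We enforce this by adding a sufficiently large positive or negative weight to those elements. By (F2), one minimum cut either solves the constrained problem or shows that it is infeasible. If the ideals must meet a given set, we require each of its elements in turn and take the best result. This computes $M(p)$, and the same feasibility test computes $A(p)$.

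There are $n+w\le2n$ weights, each with second moment $3$. The value $M(p)$ lies between zero and their sum, so its variance is at most $12n^2$. By Chebyshev's inequality, the mean of $768n^2$ independent samples is within $\frac14$ of $\Phi(p)$ with probability at least $\frac34$. By Hoeffding's inequality, the median of $r$ independent such means misses this accuracy with probability at most $\exp(-r/8)$. Let $\hat\Phi(p)$ be the nearest integer to that median.

Use the same sampled weights for all prefixes. There are at most $(n+1)2^n$ prefixes, so $r=O(n+\log(1/\delta))$ makes all estimates accurate with probability at least $1-\delta/2$.

Finally, each weight is generated by tossing a fair coin until the first head. We can cap the number of tosses at a polynomial that is reached with total probability at most $\delta/2$. The number of random bits and the running time are then always polynomial. ∎

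### A.5 Proof for Theorem 1

The true value of each coordinate belongs to $A(p)$ and has positive probability. So Algorithm 1 is correct whatever the estimates are. Its running time is polynomial by (F1) and Lemma 5.

Suppose that all estimates are accurate. By Lemma 3, the number of questions used to pass from $p$ to $pa$ is at most

$$2+\log\sum_{a'\in A(p)}2^{\hat\Phi(pa')}-\hat\Phi(pa)\ \le\ 2+\tfrac34+\tfrac34+\tfrac12+\Phi(p)-\Phi(pa).$$

A prefix of length $w$ has potential zero. Summing over the chains shows that, for every $I\in\mathcal F$,

$$\text{the number of questions is at most }\Phi(\varnothing)+4w.\tag{5}$$

Let $\mathcal F$ contain all ideals, and put $L=\log i(P)$. Apply Lemma 4 with $\varepsilon=w/L$, which is at most one by (1). It gives

$$\Phi(\varnothing)\le L+w+2w\log(1+L/w).$$

So the bound in (5) is at most $f(L,w)$. Since $\log(1+x)\le x$ for $x\ge1$, we have $f(L,w)\le3L+5w\le8L$. ∎

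### A.6 Proof for Theorem 2

The directed edges within $\mathbf K_j$ are transitive, by Meek's second rule. They define a partial order of width at most $w$, and some clique has width exactly $w$. By Lemmas 1 and 2, no sibling outside $\mathbf K_j$ has a directed edge into it. Hence the valid subsets of $\mathbf K_j$ are exactly its ideals. In particular, $1\le w\le L$ by (1).

Let $j=j(\mathbf Q)$. Since $\mathbf Q\subseteq\mathbf K_j$, it meets no $\mathbf R_l$ with $l>j$. If $j>1$ and $\mathbf Q$ missed $\mathbf R_j$, the ordering of the cliques would place $\mathbf Q$ in an earlier clique, contradicting the choice of $j$. This proves (3).

It follows that $\mathcal Q_1$ consists of all ideals of $\mathbf K_1$. For $j>1$, the family $\mathcal Q_j$ consists of the ideals of $\mathbf K_j$ that meet $\mathbf R_j$. These families are nonempty and partition $\mathcal Q$. Steps 2 and 3 are therefore correct, and Step 4 is correct by (2).

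Apply Lemma 5 to each family with failure probability $\delta/m$, and suppose that all estimates are accurate. Since $\pi_j\ge1/(2m)$, Step 2 asks at most $\log m+3$ questions. It asks none if $m=1$. The second term of $\pi_j$ shows that it also asks at most

$$3+\tfrac32+\log\sum_l2^{\Phi_l}-\Phi_j$$

questions. By (5), Step 3 asks at most $\Phi_j+4w$ questions, all pairwise. The total is at most $\log\sum_l2^{\Phi_l}+4w+5$.

By Lemma 4,

$$\sum_l2^{\Phi_l}\le(1+1/\varepsilon)^{(1+\varepsilon)w}\sum_l|\mathcal Q_l|^{1+\varepsilon}\le(1+1/\varepsilon)^{(1+\varepsilon)w}\,|\mathcal Q|^{1+\varepsilon}.$$

Taking $\varepsilon=w/L$ bounds the total by $f(L,w)+5$. The lower bound was shown in Section 3.2. ∎

### A.7 Proof for Theorem 3

Fix the random bits of Algorithm 2. It becomes a binary decision tree with one leaf for each valid set. With probability at least $1-\delta$, its depth $D$ is at most $8L+5$. We generate its nodes only when they are visited.

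The answers leading to a node state that

$$l\le j(\mathbf Q^*)\le l',\qquad \mathbf Y\subseteq\mathbf Q^*,\qquad \mathbf N\cap\mathbf Q^*=\varnothing$$

for some indices $l,l'$ and sets $\mathbf Y,\mathbf N$. Three questions check all of this:

1. A group question checks $j(\mathbf Q^*)\ge l$, if $l>1$.
2. A group question checks that $\mathbf Q^*$ avoids $\mathbf N\cup\bigcup_{j>l'}\mathbf R_j$.
3. A reverse question checks that $X$ is a direct cause of nothing in $\mathbf Y$.

Attach a path of $e+1$ edges below each leaf, and give its nodes the same check as the leaf. Start at the root, whose check is vacuous. At each step, perform the check and move up if it fails. If it passes, move down, asking the node's own question when it has two children. Stop at the end of an attached path and return the corresponding set.

Each downward move on a wrong attached path requires a wrong answer. So the walk cannot stop at a wrong end.

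A step without wrong answers reduces the distance to the correct end by one. Any other step increases it by at most one. The initial distance is at most $D+e+1$, so there are at most $D+3e+1$ steps, each with at most four questions.

For the lower bound, $L$ questions are needed even without errors. More than $e$ are also needed, since $|\mathcal Q|\ge2$ and the first $e$ answers could all be wrong. ∎

### A.8 Proof for Theorem 4

**The algorithm.** Let $\Delta$ be the maximum, over valid $\mathbf J$, of the number of $Z\notin\mathbf J$ for which $\mathbf J\cup\{Z\}$ is valid. When $\mathbf J$ is true, a pairwise strategy must ask about every such $Z$. Thus $\mathrm{OPT}\ge\max(L,\Delta)$.

Take a clique tree from (F3). Maintain a subtree in which some clique contains $\mathbf Q^*$, starting with the whole tree. In each round, choose a clique $\mathbf K$ whose removal splits this subtree into parts of at most half its size.

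Find the ideal $\mathbf J=\mathbf Q^*\cap\mathbf K$ by Theorem 1, with failure probability $\delta/m$ and at most $8L$ questions. Then ask about every $Z\notin\mathbf K$ for which $\mathbf J\cup\{Z\}$ is valid.

If $\mathbf Q^*\ne\mathbf J$, choose $Z\in\mathbf Q^*\setminus\mathbf J$ with no directed edge into it from that set. By Lemma 1, $\mathbf J\cup\{Z\}$ is valid. So if all answers are negative, then $\mathbf Q^*=\mathbf J$.

Otherwise we have found some $Z\in\mathbf Q^*\setminus\mathbf K$. The cliques containing $Z$ lie on one side of $\mathbf K$, and we keep that part of the subtree. There are at most $1+\log m$ rounds, each costing at most $8L+\Delta\le9\,\mathrm{OPT}$.

**The hard instance.** Suppose that an efficient pairwise strategy has bound $c\cdot\mathrm{OPT}$, where $c\ge1$. Apply (F4) with $g=5c$. Let $E_1,\dots,E_d$ be nonempty sets with union $A$, and let $\tau$ be the minimum size of a hitting set. We may assume $\tau\ge b$, since smaller optima can be found by enumeration. Note that $|A|\le bd\le b^2\tau$.

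Take a complete $d$-ary tree of depth $D=b^2$. Each internal node $t$ introduces a copy $A_t$ of $A$; for a leaf, put $A_t=\varnothing$. Each non-root node also introduces one variable $Z_t$.

Set $S_{\mathrm{root}}=\varnothing$. For the $j$-th child $t'$ of $t$, set

$$S_{t'}=S_t\cup E_j(t)\cup\{Z_{t'}\},$$

where $E_j(t)$ is the copy of $E_j$ in $A_t$. Let $H$ be the union of the cliques $S_t\cup A_t$. The cliques containing any one variable form a subtree, so $H$ is chordal.

For $V$ introduced at $t$, put $U\prec V$ when $U\in S_t\setminus\{V\}$. This is a strict partial order. Every listed clique containing $V$ contains $S_t$, so Lemma 6 applies. The valid sets are exactly the sets $S_t\cup A'$ with $A'\subseteq A_t$. The instance has polynomial size because $D$ is constant.

**Its optimum.** At a node $t$ with $S_t\subseteq\mathbf Q^*$, ask about a minimum hitting set in $A_t$. If some element $U$ is a parent, ask about $Z_{t'}$ for the at most $b$ children whose sets contain $U$. Move to a child if its answer is positive.

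If $Z_{t'}\in\mathbf Q^*$ for the $j$-th child, then $\mathbf Q^*\cap A_t=E_j(t)$, so this procedure finds that child. If no child is found, finish by asking about all of $A_t$. Therefore

$$\mathrm{OPT}\le D(\tau+b)+|A|\le3D\tau.$$

**Extracting a hitting set.** Run the assumed strategy with $\delta=\frac13$ against the following polynomial-time adversary. It keeps a node $t$, initially the root, and a set $Y\subseteq A$, initially empty.

For a question about a variable in $A_t$, let $y$ be the corresponding element of $A$. For a variable introduced in the subtree of the $j$-th child, let $y$ be any element of $E_j$. Then proceed as follows.

- If $Y\cup\{y\}$ is not a hitting set, add $y$ to $Y$ and answer no.
- Otherwise, record the hitting set $Y\cup\{y\}$. Move to a child $j'$ with $E_{j'}\cap Y=\varnothing$, reset $Y$ to empty, and handle the same question there.

All other questions are answered according to membership in $S_t$.

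At an internal node, the answers are consistent both with $S_t$ and with every valid set from the subtree of a child whose set avoids $Y$. Such a child exists, so the strategy cannot stop before a leaf is reached. The final answers are the truthful answers for that leaf.

With probability at least $\frac23$, the strategy asks at most $3cD\tau$ questions. Each question enlarges $Y$ at no more than one level. So one of the $D$ recorded hitting sets has size at most $3c\tau+1\le4c\tau$. By (F4), $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.9 Proof for Theorem 5

Realize a partial order $P$ by Lemma 6, so that $|\mathcal Q|=i(P)$. Fix the random bits of the strategy with $\delta=\frac13$. With probability at least $\frac23$, every truthful run has at most $\log i(P)+c\log n$ questions. Assume that this is so.

Run the strategy with independent fair answers, cutting it off at its polynomial time bound. If it returns an ideal for which all answers were truthful, set $W=2^\ell$, where $\ell$ is the number of questions. Otherwise set $W=0$.

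Each ideal has exactly one truthful run, and a run of length $\ell$ occurs with probability $2^{-\ell}$. Hence

$$\mathbb E\,W=i(P),\qquad 0\le W\le n^c\,i(P),\qquad \operatorname{Var}W\le n^c\,i(P)^2.$$

By Chebyshev's inequality, the mean of $\lceil10n^c/\eta^2\rceil$ runs has relative error at most $\eta$ with probability at least $\frac9{10}$. The overall success probability is at least $\frac35$, and it can be amplified by taking medians with fresh random bits.

This is a fully polynomial randomized approximation scheme for counting ideals. Dyer et al. (2004) showed that such a scheme exists if and only if one exists for #BIS. ∎
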